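# Graphlet Sampling with the Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-graphlet is a connected induced subgraph on $k$ vertices. Bourreau et al. (NeurIPS 2024) showed that a streaming algorithm with near-linear memory can draw a linear number of independent uniform $k$-graphlets of an $n$-vertex graph in $O(\log n)$ passes. Bressan et al. (SIGMOD 2026) reduced the preprocessing to $O(1/\eta)$ passes by raising the memory to $\tilde O(n^{1+\eta})$. We determine the whole tradeoff between passes, memory and number of samples, for every fixed $k\ge3$. For $p\le k-1$ and $s\le\min\{n^p,n^2\}$, the memory needed to draw $s$ samples in $p$ passes, preprocessing included, is
$$\tilde\Theta\big(n+s+n^{1-1/(k-1)}s^{1/p}\big).$$
Thus $p$ passes and $\tilde O(n)$ memory yield $\tilde\Theta(n^{p/(k-1)})$ samples, and exactly $k-1$ passes are needed for $n$ samples. The joint distribution of our samples has polynomially small error in total variation, while the lower bound allows constant error. With one more pass the samples are exact and the running time is near-linear.

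## 1 Introduction

The small connected subgraphs of a network are widely used as features in graph mining and learning, and they are usually accessed by sampling. Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. In Graphlet Sampling one wants independent, uniformly random $k$-graphlets of $G$. When $G$ fits in memory, Bressan's algorithm UGS [Bre23] does this in expected time $k^{O(k)}\log n$ per sample, after $O(nk^2\log k+m)$ preprocessing time.

We consider graphs that do not fit in memory and are read in sequential passes over an edge list. Bourreau, Bressan, Chan, Kuang and Sozio [BBC+24, Theorem 1.1] adapted UGS to this model. With $M=\Omega(n\log n)$ words, their algorithm spends $O(\log n)$ passes on preprocessing and then $2k$ passes on each batch of $Mk^{-O(k)}$ samples. A slower implementation takes $k$ passes per batch. The preprocessing approximates a *degree-dominating* (DD) order, which is obtained by repeatedly deleting a vertex of maximum degree. Bressan, Chan, Kuang and Sozio [BCKS26] compute such an order in $O(1/\eta)$ passes with $\tilde O(n^{1+\eta})$ memory.

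The lower bound in these works is $\Omega(n/p)$ bits for $p$ passes, whatever the number of samples. They therefore leave open whether near-linear memory allows a constant number of passes, and whether the number of passes has to grow with $k$. We show that both answers are yes, and we find the exact number.

### 1.1 Contributions

An *$s$-sampler with error $\delta$* is an algorithm whose output, on every edge list, is within total variation distance $\delta$ of the ideal output. The ideal output is a list of $s$ independent uniform $k$-graphlets with their edges, or "none" if $G$ has no $k$-graphlet. Put $\alpha=1/(k-1)$ and, for $1\le s\le n^2$,
$$\Phi=n+s+\min\big\{n^{1-\alpha}s^{1/p},\ n^{2-2\alpha}s^{\alpha}\big\}.$$
The second term of the minimum is the smaller one only when $p=1$ and $s>n$.

**An algorithm for every number of passes.** Our main result counts all passes, including any preprocessing.

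**Theorem 1.1.** *Fix $k\ge3$, $1\le p\le k-1$ and $c>0$. For every $1\le s\le n^2$ there are two $s$-samplers that use $\tilde O(\Phi)$ words of memory.*

*(a) The first makes $p$ passes, has error $n^{-c}$, and runs in expected polynomial time.*

*(b) The second has error $0$, makes at most $p+1$ passes with probability $1-n^{-c}$, and runs in expected time $\tilde O(m+\Phi)$.*

Theorem 1.1 hides logarithmic factors. On the way to it we obtain a simpler exact algorithm that hides none and allows $k$ to grow (Proposition 3.2). It replaces the $O(\log n)$ preprocessing passes of [BBC+24, Theorem 1.1] by one, and the $2k$ sampling passes by $k$, with no loss in the bounds on memory, batch size or time. The table compares the results for fixed $k$.

| | Memory | Samples | Total passes |
|---|---|---|---|
| [BBC+24] | $O(n\log n)$ | $\Theta(n\log n)$ | $O(\log n)+k$ |
| [BCKS26], with the sampler of [BBC+24] | $\tilde O(n^{1+\eta})$ | $n^{1+\eta}$ | $O(1/\eta)+k$ |
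| Proposition 3.2 | $M=\Omega(n)$ | $\Theta(M)$ | $k+1$ |
| Theorem 1.1(a) | $\tilde O(n)$ | $n$ | $k-1$ |
| Theorem 1.1(a) | $\tilde O(n)$ | $n^{p/(k-1)}$ | $p$ |
| Theorem 1.1(a) | $\tilde O(n^{1+\eta})$ | $n^{1+\eta}$ | $\lceil(1+\eta)/(\eta+\alpha)\rceil$ |

The last entry is at most $\min\{k-1,\lceil1+1/\eta\rceil\}$.

**A matching space lower bound.** The memory in Theorem 1.1(a) is optimal up to logarithmic factors for all values of the parameters.

**Theorem 1.2.** *Fix $k\ge3$ and $p\ge1$. For every $1\le s\le n^2$, each $p$-pass $s$-sampler with error $1/3$ uses $\Omega(\Phi)$ bits of memory.*

For example, drawing $n$ samples in $k-2$ passes takes $\Omega(n^{1+1/((k-1)(k-2))})$ bits. For $p\ge k-1$ we have $\Phi=\Theta(n+s)$, so a larger constant number of passes does not help.

### 1.2 Related Work

The closest works are [BBC+24] and [BCKS26]. We keep their scheme, due to [Bre23], of choosing a root, growing a connected set and applying rejection. We do not compute a DD order. Plain degrees suffice because stars account for a constant fraction of all graphlets, a fact in the spirit of Sidorenko's inequality for trees [Sid94].

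Our algorithm also draws on work about random walks. Storing random neighbors in advance is a standard way to simulate walks in a stream [DGP11, Jin19]. Chen et al. [CKP+21] use a first pass to find the frequently visited vertices. In parallel computation, one batch of walks has been used to set the vertex budgets for the next batch [ŁMOS20, KLNT21], and Lemma 3.4 is an instance of this idea.

These methods give the edges along which a sample was grown, but not its other induced edges. To obtain those in the same pass we use vertex sampling, which is common in subgraph counting [KP17, KKP18], with a different time scale for each vertex. Attaching the randomness to the target of a step resembles the soft local times of Popov and Teixeira [PT15]. The inclusion–exclusion argument for limited independence follows [EGL+98].

Layered graphs streamed in reverse order are the usual source of multi-pass lower bounds [FKM+08, GO16]. The layered part of our hard instance, including the hidden start vertex, is essentially that of [CKP+21], who prove an $\tilde\Omega(nL^{1/p})$ bound for $L$-step walks in directed graphs. We add a gadget that makes uniform graphlets reveal the hidden paths, and we give a direct counting proof that loses no logarithmic factor.

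## 2 Preliminaries

Let $V=\{1,\dots,n\}$, with $n$ sufficiently large. We write $\deg(v)$ for degrees in $G$, and $\deg_H(v)$ for degrees in another graph $H$.

**Computational model.** The edge list is in an arbitrary fixed order. A word has $\Theta(\log n)$ bits, and the output is held in memory. Algorithms may draw uniform random integers, and hence toss coins of rational bias.

**Graphlet size.** Except in Section 3.1, $k$ is a constant. The notation $\tilde O$ hides a factor depending on $k$ and $c$, and a power of $\log n$ with an absolute exponent.

**Concentration.** If $X$ is a sum of independent variables with values in $[0,b]$ and $\mu=\mathbb EX$, then the Chernoff bounds give
$$\Pr[X\ge t]\le2^{-t/b}\ \text{ for } t\ge6\mu,\qquad \Pr[X\le\mu/2]\le e^{-\mu/(8b)}.\tag{1}$$
Let $\Lambda=\lceil C\log n\rceil$. A quantity is *negligible* if it is at most $n^{O(1)}2^{-\Omega(\Lambda/k)}$, with absolute constants. We choose $C=C(k,c)$ so large that all negligible quantities below add up to at most $n^{-c}$.

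## 3 A Pass-Optimal Graphlet Sampling Algorithm

Section 3.1 defines a rejection sampler that needs only the degrees. The rest of the section runs many copies of it in few passes.

**Technical challenges.** To grow many samples in one pass, we must store more neighbors for the vertices that are visited often, and these are not known in advance. We learn them from a sequence of batches of geometrically increasing size, one batch per pass (Section 3.2). A second difficulty is that the vertex sets of the last batch become known only when the last pass has ended. Their induced edges must have been stored by then (Section 3.3).

### 3.1 Sampling without a DD Order

Let $H$ be a graph of maximum degree at most $D$. A *probe* at a vertex $u$ returns each neighbor of $u$ with probability $1/(4D)$, and returns $\bot$ otherwise. A *trace* from a root $v_0$ is generated as follows. For $i=1,\dots,k-1$, choose $j_i$ uniformly from $\{0,\dots,i-1\}$ and probe $v_{j_i}$. Stop if the answer is $\bot$, and otherwise call the answer $v_i$. The trace records the $v_i$ and the $j_i$. Vertices may repeat.

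For a non-isolated vertex $v$ of $G$, let its *scale* $D(v)$ be the least power of two that is at least $\max\{2,\deg(v)\}$. Thus $\deg(v)\le D(v)\le2\deg(v)$. Let
$$A_D=\{v:D(v)=D\},\qquad Z=\sum_D|A_D|\,D^{k-1}.$$
Let $G_D$ consist of the edges of $G$ whose endpoints both have degree at most $D$.

Each graphlet has one *canonical trace*. Its root is the vertex of the graphlet with the largest degree in $G$. The $v_i$ are listed in the order of a breadth-first search of the graphlet, and $v_{j_i}$ is the parent of $v_i$. All ties are broken by label. A *trial* has three steps.

- **T1.** Draw a non-isolated vertex $v$ with probability $D(v)^{k-1}/Z$.
- **T2.** Generate a trace from $v$ in $G_{D(v)}$, with parameter $D(v)$.
- **T3.** If the trace is the canonical trace of a $k$-graphlet, accept that graphlet. Otherwise reject.

Step T3 needs only the degrees and the subgraph induced by the vertices of the trace.

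**Lemma 3.1.** *A trial accepts each $k$-graphlet with probability exactly $1/(4^{k-1}(k-1)!\,Z)$. If $m>kn$, it accepts some graphlet with probability at least $\gamma=(8k^2)^{-k}$.*

Running trials side by side, with one probe per pass, already gives the following.

**Proposition 3.2.** *Let $k\ge3$ be arbitrary and $kn\le M<m$. With $O(M)$ words, after one preprocessing pass taking time $O(m)$, every $k$ passes execute $\lfloor M/k^2\rfloor$ independent trials in time $O(km\log n)$. The accepted graphlets are independent and exactly uniform, and their number is binomial with mean at least $\gamma\lfloor M/k^2\rfloor$.*

Both proofs are in Appendix A.

### 3.2 Growing Many Traces in One Pass

In this subsection and the next, $H$ is a streamed graph on $V$ with maximum degree at most $D$, where $2\le D\le2n$ is a power of two. We are also given a root set $A\subseteq V$. A *round* consists of independent traces in $H$, one from each vertex of $A$. The *load* of a vertex $u$ is
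$$x(u)=\tfrac1k\,\mathbb E[\text{number of occurrences of $u$ in a round}].$$
Loads are always at most $1$ (Lemma B.1).

A *plan* is a pair $(r,h)$, where $r\ge1$ is a power of two and $h:V\to\{1,\frac12,\frac14,\dots,\frac1r\}$. Here $r$ is the number of rounds wanted and $h$ is an estimate of the loads. The plan is *safe* if $h\ge x$ everywhere and $h=1$ on $A$. In particular $h\equiv1$ is always safe. Define
$$\operatorname{cost}(r,h)=n+r|A|+\frac rD\sum_u h(u)\deg_H(u).$$

Our two routines, BLOCKS and WINDOWS, receive $D$, a plan, and a budget $U$ with $\max\{n,r\}\le U\le n^3$ before their pass. They receive $A$ only after it.

**Lemma 3.3.** *The pass of BLOCKS takes $\tilde O(U)$ words and $\tilde O(|E(H)|+U)$ time. If $\operatorname{cost}(r,h)\le U$, the routine then generates $r$ rounds within the same bounds, except that some traces may be left unfinished. At most $k-1$ further passes finish them, and the finished rounds are independent and have exactly the right distribution. If the plan is also safe, the probability that any trace is left unfinished is negligible.*

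A batch of rounds yields a plan for a larger batch. Given $r$ rounds, let $Y(u)$ count the occurrences of $u$ in them, and let $h'(u)$ be $\min\{1,(Y(u)+\Lambda)/r\}$ rounded up to an integer power of two.

**Lemma 3.4.** *Let $g\ge1$ be a power of two. Even if some traces are unfinished, $(gr,h')$ is a plan and*
$$\operatorname{cost}(gr,h')\le n+(2k+1)\,gr|A|+4\Lambda g\,|E(H)|/D.$$
*If the rounds are finished and independent, this plan is safe except with negligible probability.*

The term involving $|E(H)|$ depends on the growth factor $g$ but not on $r$. Applying the lemma in every pass therefore gives $g^p$ rounds in $p$ passes, which explains the exponent $1/p$ in $\Phi$. Appendix B has the proofs.

### 3.3 Obtaining the Induced Edges in the Same Pass

**Lemma 3.5.** *The pass of WINDOWS takes $\tilde O(U)$ words and polynomial time. If the plan is safe and $\operatorname{cost}(r,h)\le U$, the routine then outputs, within the same bounds, $r$ independent rounds and the subgraph of $H$ induced by each trace, up to negligible error in total variation.*

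**Proof intuition.** We spread the traces over $rD$ time slots. In any slot a vertex is *awake* with probability about $\Lambda/D$, and a trace uses only vertices that are awake in its slot. We store an edge if its endpoints are ever awake together, so all induced edges are available.

A vertex $u$ makes a new decision on being awake every $1/h(u)$ slots. With a safe plan, this is often enough for each trace to see fresh randomness. The edge $uv$ is then stored with probability $\tilde O(r(h(u)+h(v))/D)$, and these probabilities sum to $\tilde O(\operatorname{cost}(r,h))$. The full proof is in Appendix C.

### 3.4 The Complete Algorithm

Let $T=\lceil2(s+\Lambda)/\gamma\rceil$ be the number of trials. For each scale with $A_D\ne\emptyset$, put
$$\rho_D=6TD^{k-1}/Z+\Lambda,$$
and let $g_D$ be the least power of two with $g_D^p\ge\rho_D$.

**Lemma 3.6.** *There is an integer $U=\tilde O(\Phi)$, computable from $n,s,k,p,c$, such that whenever $m>k\Phi$ and $A_D\ne\emptyset$,*
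$$n+(2k+1)\,g_D^p|A_D|+4\Lambda g_D\min\{m/D,n\}\le U.$$

During the first pass neither $g_D$ nor $G_D$ is known. We try every value of $g_D$. We replace $G_D$ by the graph $G'_D$ of the edges $uv$ that are among the first $D$ edges at $u$ and also among the first $D$ edges at $v$. Degree counters recognize these edges on arrival. The graph $G'_D$ contains $G_D$ and has maximum degree at most $D$. A trace in $G'_D$ from a root in $A_D$, stopped just before its first vertex of degree more than $D$ in $G$, is distributed as a trace in $G_D$.

**Algorithm 1.** Version (a) uses BLOCKS in passes $1,\dots,p-1$ and WINDOWS in pass $p$. Version (b) uses BLOCKS in all $p$ passes. All calls have budget $U$ and independent randomness.

1. In pass 1, count the degrees and store the first $\lfloor k\Phi\rfloor$ edges. For all powers of two $2\le D\le2n$ and $1\le g\le U$, run the routine on $G'_D$ with plan $(g,h\equiv1)$.
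2. If $m\le k\Phi$, then $G$ is in memory. Answer "none" or run UGS, and stop.
3. For each $D$ with $A_D\ne\emptyset$, keep the copy with $g=g_D$, give it the roots $A_D$, and convert its traces to traces in $G_D$.
4. In pass $i=2,\dots,p$, for each such $D$, run the routine on $G_D$ with roots $A_D$ and plan $(g_D^i,h')$. Here $h'$ is computed from the rounds of pass $i-1$.
5. Execute $T$ trials. The $j$-th time that T1 draws $v$, use the trace from $v$ in round $j$ of pass $p$. Version (b) reads the induced edges in one more pass. Output the first $s$ accepted graphlets.

Appendix D proves Lemma 3.6 and Theorem 1.1, and says how version (b) handles the unlikely cases in which traces or accepted graphlets run short.

## 4 Space Lower Bounds

The main case of Theorem 1.2 is $p\le k-2$. The hard distribution has positive integer parameters $a,d,L,R$, with $R\ge16$ and $a\le N:=dR$.

There are *layers* $V_0,\dots,V_p$ of $N$ vertices each, every layer being split into $d$ groups of size $R$. For $i=1,\dots,p$, each vertex of $V_{i-1}$ independently picks one uniform neighbor in each group of $V_i$. These edges form $E_i$. Independently, a uniform $a$-subset of $V_0$ is chosen as the set of *hubs*. The set $E_0$ joins every hub to each of $L$ further vertices, called *outer* vertices. All remaining vertices are isolated. The stream is $E_p,E_{p-1},\dots,E_0$, with each part sorted.

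A *hub path* is a path $(u_0,\dots,u_p)$ in which $u_i\in V_i$ and $u_0$ is a hub. There are exactly $ad^p$ hub paths. Following them from the hubs would take $p+1$ passes. The next lemma shows that with $p$ passes, the memory must be proportional to the number of edges between two layers.

**Lemma 4.1.** *Suppose that a $p$-pass algorithm with $B$ bits of memory outputs, with probability at least $1/2$, a set that consists only of hub paths and contains at least half of them. Then $B\ge dN/(64p^3(p+1)^2)$.*

A hub path together with any $k-1-p$ outer vertices forms a graphlet. When $aL^{k-1}\ge nd^{k-1}$ and $a=O(L)$, a uniform graphlet has this form for a given hub path with probability $\Omega(1/(aL^p))$. So $O(aL^p)$ samples reveal half of the hub paths. Taking $a=1$, $L\approx s^{1/p}$ and $d\approx Ln^{-\alpha}$ gives the bound $n^{1-\alpha}s^{1/p}$. Appendix E contains the proofs.

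## 5 Conclusion and Future Work

For every fixed $k$ and $p$, we have determined up to logarithmic factors the memory needed to draw $s\le n^2$ independent uniform $k$-graphlets in $p$ passes. Our sampler with exactly $p$ passes has a small error and does not run in near-linear time. We do not know whether either property can be improved without the extra pass of Theorem 1.1(b). The best dependence on a growing $k$ is also open. We have not evaluated the algorithms experimentally.

## A Proofs for Section 3.1

**Proof of Lemma 3.1.** Take a graphlet whose canonical trace has root $v$, and let $D=D(v)$. All its vertices have degree at most $\deg(v)\le D$, so it lies in $G_D$. A trial produces its canonical trace with probability
$$\frac{D^{k-1}}Z\prod_{i=1}^{k-1}\frac1{4Di}=\frac1{4^{k-1}(k-1)!\,Z}.$$

Now let $m>kn$ and $F=\sum_v\deg(v)^{k-1}$. By convexity $F\ge n(2k)^{k-1}$, so the vertices of degree less than $k$ contribute at most $F/4$ to $F$. A vertex $v$ of degree at least $k$ forms a graphlet with any $k-1$ of its neighbors, which gives at least $(\deg(v)/k)^{k-1}$ graphlets. Each graphlet arises from at most $k$ vertices in this way. Since $Z\le2^{k-1}F$, the number of graphlets is at least $3F/(4k^k)\ge Z/(2k)^k$. Multiplying by the probability above gives at least $(8k^2)^{-k}$. ∎

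The acceptance probabilities sum to at most $1$, so in every graph
$$\text{the number of $k$-graphlets is at most }\ 8^{k-1}(k-1)!\sum_v\deg(v)^{k-1}.\tag{2}$$

**Proof of Proposition 3.2.** The first pass computes the degrees, the sets $A_D$ and $Z$. To perform T1, choose $D$ with probability $|A_D|D^{k-1}/Z$ and then a uniform element of $A_D$.

To probe $u$ in $G_D$, draw $J$ uniformly from $\{1,\dots,4D\}$ and find the $J$-th neighbor of $u$ in the stream of $G$. The answer is $\bot$ if that neighbor does not exist or has degree above $D$. One pass answers one probe of every trial: sort the requests $(u,J)$, keep a counter for each vertex, and search the requests as each edge arrives.

After $k-1$ such passes, sort the $O(M)$ pairs of vertices that lie in a common trace. One last pass marks the pairs that are edges, as in [BBC+24, Lemma C.2]. Each pass takes time $O((M+m)\log n)=O(m\log n)$. The remaining claims follow from Lemma 3.1. ∎

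## B Proofs for Section 3.2

**Lemma B.1.** *Every vertex $u$ has $x(u)\le1$. In one round, the expected number of probes at $u$ is at most $k^2x(u)$, and the expected number of probes at neighbors of $u$ is at most $4kD\,x(u)$.*

*Proof.* Let $x_i(u)$ be the expected number of traces in a round with $v_i=u$. Then $x_0(u)\le1$, and by induction
$$x_i(u)\le\frac1i\sum_{j<i}\ \sum_{y:\,uy\in E(H)}\frac{x_j(y)}{4D}\le1.$$
Hence $x(u)=\frac1k\sum_ix_i(u)\le1$. A trace makes fewer than $k$ probes, and it probes $u$ only if it contains $u$. This gives the second claim. Each probe at a neighbor of $u$ creates an occurrence of $u$ with probability $1/(4D)$, which gives the third. ∎

**Proof of Lemma 3.3.** *The pass.* Rank the edges of $H$ at $u$ as $1,2,\dots$ in order of arrival. Split $\{1,\dots,4D\}$ into $b(u)=\min\{4D,rh(u)\}$ equal intervals, the *blocks* of $u$. This is possible because $b(u)$ is a power of two.

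A block is *opened* when the first edge with a rank in it arrives. At that moment we draw $\Lambda$ independent uniform ranks from the block, and we keep the edges with those ranks as they arrive. We abort if more than $U$ blocks are opened, so the memory and time bounds always hold. Vertex $u$ opens at most $1+\deg_H(u)b(u)/(4D)$ blocks. The total is at most $\operatorname{cost}(r,h)$, so there is no abort when the cost is at most $U$.

*The traces.* To probe $u$, choose a uniform block of $u$.

- If the block was never opened, return $\bot$.
- If it was opened and has size one, return the neighbor stored for it.
- Otherwise take its next unused rank $J$. Return the neighbor of rank $J$, or $\bot$ if $J>\deg_H(u)$.

If in the last case all $\Lambda$ ranks have been used, draw a fresh rank from the block and leave the trace unfinished. Each further pass looks up the pending rank of every unfinished trace, which then draws the rank for its next probe directly. So $k-1$ passes finish all traces.

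Given all earlier choices, each probe amounts to a uniform rank in $\{1,\dots,4D\}$. The finished traces, together with the blocks of their ranks, are therefore independent and correctly distributed.

*Safe plans.* A trace is left unfinished only if some block of size greater than one is chosen more than $\Lambda$ times. For such a block of $u$ we have $b(u)=rh(u)$. The number of times it is chosen by the finished traces is a sum of independent variables in $[0,k]$. By Lemma B.1 its mean is at most $rk^2x(u)/b(u)\le k^2$. Now apply (1) and a union bound over the at most $4Dn$ blocks. ∎

**Proof of Lemma 3.4.** We have $1/r\le h'(u)\le1$, so $(gr,h')$ is a plan. Also $h'(u)\le2(Y(u)+\Lambda)/r$, $\deg_H(u)\le D$ and $\sum_uY(u)\le kr|A|$. Hence
$$\frac{gr}D\sum_uh'(u)\deg_H(u)\le2g\sum_uY(u)+\frac{2\Lambda g}D\sum_u\deg_H(u)\le2kgr|A|+\frac{4\Lambda g|E(H)|}D.$$

For safety, note first that every $v\in A$ has $Y(v)\ge r$, and so $h'(v)=1$. If $rx(u)\le\Lambda$, then $h'(u)\ge\min\{1,\Lambda/r\}\ge x(u)$. Otherwise $Y(u)$ is a sum of independent variables in $[0,k]$ with mean $krx(u)>k\Lambda$. By (1), $Y(u)\ge rx(u)$ except with probability $e^{-\Lambda/8}$, and then $h'(u)\ge x(u)$. A union bound over $u$ completes the proof. ∎

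## C Proofs for Section 3.3

This appendix describes WINDOWS and proves Lemma 3.5.

### C.1 The Pass

The *slots* are $0,\dots,rD-1$. They are used only to organize the traces and are unrelated to positions in the stream. Each vertex $u$ receives an independent uniform *phase* $\varphi(u)\in\{0,\dots,D-1\}$. For each $u$, split the slots into consecutive intervals of length $1/h(u)$, the *windows* of $u$. Since the lengths are powers of two, any two intersecting windows are nested.

Each window $w$ of $u$ has $\Lambda$ bits $\beta(u,w,1),\dots,\beta(u,w,\Lambda)$, each equal to $1$ with probability $1/D$. The whole family of bits is $K$-wise independent for $K=30\Lambda^2U$, and is independent of the phases. To represent it, store a uniform polynomial of degree less than $K$ over a sufficiently large binary field of size $n^{O(1)}$. Evaluate the polynomial at an encoding of $(u,w,i)$, and set the bit to $1$ if the first $\log_2D$ bits of the value are zero.

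Vertex $u$ is *awake* in slot $t$ if at least one of the following holds:

- $h(u)=1$ and $t\equiv\varphi(u)\pmod D$;
- the window of $u$ containing $t$ has a bit equal to $1$.

During the pass we count the degrees in $H$, and we store an edge if its endpoints are awake in a common slot. This can be tested in polynomial time. We abort if more than $20\Lambda^2U$ edges are stored, so the memory is always $\tilde O(U)$.

**Lemma C.1.** *If $\operatorname{cost}(r,h)\le U$, the probability of aborting is negligible.*

*Proof.* If $e=uv$ is stored, then one of the following *witness* events occurs.

1. The phases of $u$ and $v$ are equal. This has probability $1/D$.
2. We have $h(u)=1$, and for a given slot $t$ and index $i$, $\varphi(u)\equiv t$ and bit $i$ of the window of $v$ containing $t$ is $1$. These $rD\Lambda$ events have probability $D^{-2}$ each. The same events occur with $u$ and $v$ exchanged.
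3. A given bit of a window of $u$ and a given bit of an intersecting window of $v$ are both $1$. By nesting there are $rD\Lambda^2\max\{h(u),h(v)\}$ such events, with probability $D^{-2}$ each.

The probabilities of the witnesses of $e$ thus have sum $\mu_e\le1/D+2\Lambda^2r(h(u)+h(v))/D$. Since $|E(H)|\le nD/2$, we get $\sum_e\mu_e\le2\Lambda^2U$.

Partition $E(H)$ greedily into at most $2D$ matchings. Fix one of them, let $\mu$ be the sum of its $\mu_e$, and put $\ell=\lceil6\mu\rceil+\Lambda$. Witnesses of $\ell$ disjoint edges involve distinct phases and at most $2\ell\le K$ distinct bits, so they are independent. By a union bound, the probability that $\ell$ edges of the matching are stored is at most $\mu^\ell/\ell!\le(e\mu/\ell)^\ell\le2^{-\Lambda}$. If this happens for no matching, the number of stored edges is at most $12\Lambda^2U+2D(\Lambda+1)\le20\Lambda^2U$, where we used $D\le2n\le2U$. ∎

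### C.2 Generating the Traces

From now on the plan is safe and has cost at most $U$. For $v\in A$ and $0\le j<r$, assign the trace from $v$ in round $j+1$ to slot $jD+\varphi(v)$. Generate the traces in order of their slots, breaking ties by root label.

A probe at $u$ in slot $t$ is answered as follows. For every neighbor $y$ of $u$ in $H$, read the next unread bit of the window of $y$ containing $t$. A window whose $\Lambda$ bits have all been read supplies $0$. If exactly one neighbor $y$ supplies a $1$, return $y$ with probability
$$\frac1{4(1-1/D)^{\deg_H(u)-1}}\le\frac e4<1.\tag{3}$$
In every other case return $\bot$.

**Lemma C.2.** *If the pass did not abort, this process can be executed from the stored data, and all edges of $H$ between vertices of one trace are stored.*

*Proof.* Every vertex of a trace is awake in the slot of that trace. The root is awake because $h=1$ on $A$, and every other vertex is awake because its window supplied a $1$. This proves the second claim.

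Consider a probe at $u$ in slot $t$. A neighbor whose current window has only zeros supplies $0$, however many of its bits have been read, so it can be ignored. Every other neighbor $y$ is awake in slot $t$, so the edge $uy$ is stored. We therefore see every read of every window that contains a $1$. Slots are processed in increasing order, so one counter per vertex tracks these reads. The probability (3) is a rational number with $O(n\log n)$ bits, and the output takes $O(r|A|)=O(U)$ words. ∎

### C.3 The Distribution of the Traces

We compare three processes. Process $\mathcal P_2$ is the one just defined, run on all of $H$. Process $\mathcal P_1$ is the same with fully independent bits. Process $\mathcal P_0$ has an infinite supply of fully independent bits in every window.

**$\mathcal P_0$ is exact.** No bit is read twice. Given the past, a probe at $u$ finds a $1$ at $y$ and nowhere else with probability $\frac1D(1-1/D)^{\deg_H(u)-1}$. By (3), it returns $y$ with probability $1/(4D)$. So for every value of the phases, $\mathcal P_0$ generates $r$ independent rounds. In particular the traces and their probes are independent of the phases.

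**$\mathcal P_1$ is close to $\mathcal P_0$.** Under the natural coupling, the two agree unless $\mathcal P_0$ reads more than $\Lambda$ bits from some window $w$ of some vertex $y$. The number $X$ of bits read from $w$ is the number of probes at neighbors of $y$ made by traces assigned to $w$.

If $|w|\ge D$, then $w$ contains exactly $|w|/D$ whole rounds. If $|w|<D$, then $w$ lies within the slots of one round, and each trace of that round is assigned to $w$ independently with probability $|w|/D$. In both cases $X$ is a sum of independent variables in $[0,k]$. By Lemma B.1 and safety,
$$\mathbb EX\le\frac{|w|}D\cdot4kD\,x(y)=\frac{4k\,x(y)}{h(y)}\le4k.$$
By (1) and a union bound over at most $nrD$ windows, the processes disagree with negligible probability.

**$\mathcal P_2$ is close to $\mathcal P_1$.** Fix the phases and all other randomness except the bits $\beta$. The process is now a decision tree that reads each bit at most once. It makes at most $P=kU$ probes, and so it reads at most $PD$ bits. Let $\ell=6P+\Lambda$, and note that $2\ell\le K$. With independent bits, the number of ones read is dominated by $\mathrm{Bin}(PD,1/D)$. It is thus less than $\ell$ except with probability $2^{-\Lambda}$.

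Consider a leaf that requires $a<\ell$ specified bits to be $1$ and $z\le PD$ other bits to be $0$. Expand its probability by inclusion–exclusion over these $z$ bits. For $j\le\ell$, the term of order $j$ is $(-1)^j\binom zjD^{-a-j}$ under both distributions. By the Bonferroni inequalities, both probabilities lie between the partial sums of orders $\ell-1$ and $\ell$. They therefore differ by at most
$$\binom z\ell D^{-a-\ell}\le D^{-a}(eP/\ell)^\ell\le D^{-a}2^{-\ell}.$$
With independent bits the leaf has probability $D^{-a}(1-1/D)^z\ge D^{-a}4^{-P}$. So each such leaf loses at most a $2^{-\Lambda}$ fraction of its probability in $\mathcal P_2$. The total variation distance is therefore at most $2\cdot2^{-\Lambda}$, and this remains true after averaging over the randomness that we fixed.

By Lemmas C.1 and C.2, except with negligible probability WINDOWS outputs the traces of $\mathcal P_2$ with their induced subgraphs. This proves Lemma 3.5. ∎

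## D Proofs for Section 3.4

**Proof of Lemma 3.6.** We bound each term by $\tilde O(\Phi)$, uniformly in $G$. Note that $T=\tilde O(s)$ and $g_D\le2\rho_D^{1/p}$. Since $|A_D|D^{k-1}\le Z$,
$$g_D^p|A_D|\le2^p(6T+\Lambda n)=\tilde O(n+s).$$

Let $W=Z^\alpha$. Then $D\le W$, because $A_D\ne\emptyset$. Hölder's inequality gives
$$2m=\sum_v\deg(v)\le n^{1-\alpha}W.\tag{4}$$
We have $g_D\le2(6T)^{1/p}(D/W)^{(k-1)/p}+2\Lambda$, and hence
$$g_D\min\{m/D,n\}\le Q+2\Lambda n,\qquad\text{where}\quad Q=2(6T)^{1/p}\Big(\frac DW\Big)^{(k-1)/p}\frac mD.$$
Since $p\le k-1$ and $D\le W$, inequality (4) gives
$$Q\le2(6T)^{1/p}\,m/W\le(6T)^{1/p}n^{1-\alpha}.$$
This is $\tilde O(\Phi)$ unless $p=1$ and $s>n$.

In that remaining case $m>\Phi\ge n^2(s/n^2)^\alpha$. We use $D\le2n$, and (4) in the form $Z\ge(2m)^{k-1}/n^{k-2}$, to get
$$Q=\frac{12TD^{k-2}m}Z\le6T\Big(\frac{n^2}m\Big)^{k-2}\le6T\Big(\frac{n^2}s\Big)^{1-\alpha}=\tilde O\big(n^{2-2\alpha}s^\alpha\big).\qquad∎$$

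**Proof of Theorem 1.1.** As $\Phi=O(n^2)$, we have $U\le n^3$. Each pass runs $O(\log^2n)$ routines, so the memory is $\tilde O(\Phi)$. If $m\le k\Phi$, the connected components tell us whether a graphlet exists, and UGS gives exact samples in expected time $\tilde O(\Phi)$. Assume from now on that $m>k\Phi$. In particular $m>kn$.

*Every plan used has cost at most $U$.* For $H=G_D$ and for $H=G'_D$ we have $|E(H)|/D\le\min\{m/D,n\}$. The copy kept after pass 1 has cost $n+g_D|A_D|+2g_D|E(G'_D)|/D$, which is at most $U$ by Lemma 3.6. For the later passes, combine Lemmas 3.4 and 3.6. These bounds hold for every outcome of the random choices.

*The plans are safe.* The plan of pass 1 is safe because $h\equiv1$. Suppose that the plan of pass $i<p$ is safe. By Lemma 3.3, its output agrees with $g_D^i$ independent finished rounds except with negligible probability. By Lemma 3.4, the next plan is then safe except with negligible probability. By induction and a union bound over the scales, all plans are safe except with negligible probability.

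*There are enough traces and accepted graphlets.* The number of times T1 draws a given $v\in A_D$ is binomial with mean $TD^{k-1}/Z$. By (1) it is at most $\rho_D\le g_D^p$, except with probability $2^{-\Lambda}$. By Lemma 3.1, $T$ independent trials accept at least $2(s+\Lambda)$ graphlets in expectation. By (1) they accept at least $s$, except with probability $e^{-\Lambda/4}$.

*Version (a).* By Lemma 3.5 and the last two paragraphs, step 5 can be coupled with an infinite sequence of independent trials so that, except with negligible probability, it outputs the first $s$ graphlets accepted in that sequence. These are independent and uniform by Lemma 3.1. Hence the error is at most $n^{-c}$.

*Version (b).* If pass $p$ leaves traces unfinished, finish them as in Lemma 3.3. If a root runs out of traces, generate the missing ones by the direct method of Proposition 3.2. If fewer than $s$ graphlets have been accepted, run further batches of $T$ trials by that method until there are $s$.

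Conditioned on the plans of pass $p$, whether safe or not, the finished rounds are exactly independent. The trials are therefore independent, and the output has error $0$. The three repairs are needed only with negligible probability, and without them the algorithm makes $p+1$ passes. Each pass, with its subsequent computation, takes time $\tilde O(m+\Phi)$. The expected number of passes is $O(1)$, because each further batch suffices with probability at least $1/2$. ∎

## E Proofs for Section 4

**Proof of Lemma 4.1.** By averaging we may fix the coins of the algorithm. In $p$ passes it reads $\tau=p(p+1)$ segments, each of which is one of the sets $E_i$. Let $\Pi_t$ be the list of its memory states after each of the first $t$ segments. This list takes at most $2^{\tau B}$ values, and the output is a function of $\Pi_\tau$.

The inputs consistent with a value of $\Pi_t$ form a product set. Indeed, each segment only requires that its own $E_i$ take one given state to the next. So $E_0,\dots,E_p$ are independent given $\Pi_t$. Moreover, the conditional law of $E_i$ changes only at the times when $E_i$ is read.

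For a pair $e\in V_{i-1}\times V_i$, let $q_t(e)=\Pr[e\in E\mid\Pi_t]$. For $u\in V_0$, let $q_t(u)=\Pr[u\text{ is a hub}\mid\Pi_t]$. Then
$$\sum_{u\in V_0}q_t(u)=a,\qquad\sum_{v\in V_i}q_t(uv)=d\quad\text{for all }u\in V_{i-1}.\tag{5}$$
Given $\Pi_t$, a tuple $(u_0,\dots,u_p)$ with consecutive pairs $e_i=u_{i-1}u_i$ is a hub path with probability
$$q_t(u_0)\prod_{i=1}^pq_t(e_i).\tag{6}$$
Call a pair *exposed at time $t$* if $q_t(e)>4/R$, and let $X_t$ be the set of these pairs. Since $q_0(e)=1/R$, the set $X_0$ is empty.

*Step 1: few edges are exposed.* For a fixed set $X$ of pairs, $|E\cap X|$ is a sum of independent indicators, one for each choice of a neighbor in a group. Its mean is $|X|/R$. Since $\exp(1)-1<2$, this gives $\mathbb E\exp(|E\cap X|-2|X|/R)\le1$. Summing over the possible values of $X_t$, we get $\mathbb E\exp(|E\cap X_t|-2|X_t|/R)\le2^{\tau B}$. By Jensen's inequality,
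$$\mathbb E|E\cap X_t|-2\,\mathbb E|X_t|/R\le\tau B.$$
On the other hand, $\mathbb E|E\cap X_t|=\mathbb E\sum_{e\in X_t}q_t(e)\ge4\,\mathbb E|X_t|/R$. Therefore
$$\mathbb E\sum_{e\in X_t}q_t(e)\le2\tau B.\tag{7}$$

*Step 2: few hub paths are exposed.* Call a hub path *exposed* if all its edges lie in $X_\tau$. For such a path, let $\pi_i\in\{1,\dots,p\}$ be the pass in which $e_i$ is first exposed. This happens just after $E_i$ is read. We cannot have $1<\pi_1<\dots<\pi_p$. So either $\pi_1=1$, or $\pi_i\le\pi_{i-1}$ for some $i\ge2$.

In the first case $e_1\in X_p$. At time $p$ the set $E_0$ has not yet been read, so $q_p(u_0)=a/N$. By (5), (6) and (7), the expected number of hub paths with $e_1\in X_p$ is at most $(a/N)\cdot2\tau B\cdot d^{p-1}$.

In the second case, recall that $E_i$ precedes $E_{i-1}$ in every pass. So there is a time $t$ with $e_i\in X_t$ and $e_{i-1}\notin X_t$. Fix $t$ and $i$, and sum (6) over the tuples with this property. By (5), the prefixes $(u_0,\dots,u_{i-2})$ have total weight $ad^{i-2}$, and the continuations after $u_i$ have total weight $d^{p-i}$. The factor $q_t(e_{i-1})$ is at most $4/R$. By (7), the expected number of such hub paths is at most
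$$ad^{i-2}\cdot\frac4R\cdot2\tau B\cdot d^{p-i}=\frac{8\tau B\,ad^{p-1}}N.$$
Adding up over both cases and all $t$ and $i$, the expected number of exposed hub paths is at most $8p\tau^2B\,ad^{p-1}/N$.

*Step 3: a correct output consists of exposed paths.* Condition on $\Pi_\tau$. If some tuple in the output contains a pair outside $X_\tau$, then the output is correct with probability at most $4/R\le1/4$. So with probability at least $1/2-1/4$, the output is correct and all its paths are exposed. The expected number of exposed hub paths is thus at least $ad^p/8$. Comparing with Step 2 gives $B\ge dN/(64p\tau^2)$. ∎

**Proof of Theorem 1.2.** The output occupies $\Omega(s)$ bits.

The bound $\Omega(n)$ is due to [BBC+24], and here is a short argument for our error model. Take $\lfloor n/k\rfloor$ disjoint paths on $k$ vertices. Keep the first edge of path $j$ if Alice's set contains $j$, and keep its other edges if Bob's set contains $j$. A $k$-graphlet exists exactly when the two sets intersect. Deciding this with error $1/3$ takes $\Omega(n)$ bits of communication [KS92], and the players need to exchange only $O(p)$ memory states.

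It remains to prove the bound $\Omega(\Psi)$, where $\Psi$ is the minimum in the definition of $\Phi$. If $p\ge k-1$, then $\Psi\le n^{1-\alpha}s^\alpha\le n+s$ and we are done. So let $p\le k-2$.

*Parameters.* Let $\varepsilon\le1/(16k)$ be a positive constant, to be chosen depending only on $k$. Put
$$L=\lfloor\varepsilon\min\{s^{1/p},n\}\rfloor,\qquad a=\lceil\varepsilon s/n^p\rceil,\qquad d=\lfloor L(a/n)^\alpha\rfloor.$$
If $s\le n^p$, then $a=1$. Otherwise $p=1$ and $L=\lfloor\varepsilon n\rfloor$. In both cases
$$n(d+2)\ge n(L+1)(a/n)^\alpha\ge\varepsilon^2\Psi.$$
If $d=0$, then $\Psi=O(n)$ and we are done. So assume $d\ge1$, which gives $nd=\Omega(\Psi)$. In both cases we also have, for large $n$,
$$L\ge k,\qquad d\le L\le\varepsilon n,\qquad a\le2L,\qquad nd^{k-1}\le aL^{k-1},\qquad aL^p\le2\varepsilon s.\tag{8}$$
Let $R=\lfloor n/(kd)\rfloor\ge16$. Then $N=dR$ lies between $n/(2k)$ and $n/k$. Hence $a\le N$ and $(p+1)N+L\le n$, so the distribution of Section 4 is defined on $n$ vertices.

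*The number of graphlets.* Outer vertices have degree $a$, and hubs have degree $L+d\le2L$. Every other layer vertex has degree at most $d$ plus a binomial variable of mean $d\ge1$, so the $(k-1)$-th moment of its degree is $O(d^{k-1})$. By (8),
$$\mathbb E\sum_v\deg(v)^{k-1}=O\big(La^{k-1}+aL^{k-1}+nd^{k-1}\big)=O\big(aL^{k-1}\big).$$
By (2) and Markov's inequality, with probability at least $0.95$ there are at most $C_1aL^{k-1}$ graphlets. Here $C_1$ depends only on $k$, and not on $\varepsilon$. Fix such a graph.

*The reduction.* Say that a vertex set *displays* the tuple $(u_0,\dots,u_p)$ if it consists of one vertex $u_i$ from each layer and $k-1-p\ge1$ outer vertices. Such a set is connected exactly when the tuple is a hub path. Each hub path is displayed by $\binom L{k-1-p}\ge(L/k)^{k-1-p}$ graphlets. By (8), a uniform graphlet displays it with probability at least
$$\frac1{C_1k^kaL^p}\ge\frac1{2C_1k^k\varepsilon s}.$$
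Choose $\varepsilon$ so small that $s$ independent samples miss a given hub path with probability at most $1/40$. By Markov's inequality, they then display at least half of the hub paths with probability at least $0.95$.

Now run the sampler and output the tuples that its samples display. With probability at least $0.95^2-1/3>1/2$, these are all hub paths and include at least half of the hub paths. By Lemma 4.1, the sampler uses $\Omega(dN)=\Omega(\Psi)$ bits. ∎
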